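\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Sc}{{S^c}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{\bf Compressed Regression by Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The lasso can find the relevant variables of a sparse linear model even after
the $n$ records have been replaced by $m\ll n$ random linear combinations of
them. Zhou, Lafferty and Wasserman proved this by using large deviation bounds
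to show that the compressed design is still incoherent and that the compressed
noise is nearly white. We give a short proof that needs neither fact. The
optimality conditions of the compressed lasso are written as one linear
equation for two error vectors in $\R^n$. A variance calculation bounds the
lengths of these vectors, and rotational symmetry shows that their directions
are random. The argument is self-contained. It proves the full theorem, shows
that the solution is unique and has the correct signs, and relaxes the
restriction $m\le\sqrt{n/(16\log n)}$ to $m\le n$. One additional standard
estimate shows that $m\gg s\log p$ projections suffice when $s$ of the $p$
variables are relevant.

\bigskip\noindent
{\bf Keywords:} Lasso, sparsistency, random projection, sketching, rotational
invariance, high dimensional regression.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

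A data set may be too large to analyze conveniently, or too sensitive to
release. In either case one can hand the analyst a small number of random
mixtures of the records in place of the records themselves. \citet{ZLW07}
showed that variable selection by the lasso survives this operation. The
purpose of this paper is to give a simple explanation of why it does.

The data consist of an $n\times p$ design $X$ and a response
$Y=X\beta^*+\epsilon$, where $\beta^*$ has $s$ nonzero entries. The analyst
receives $\Phi X$ and $\Phi Y$, where $\Phi$ is an $m\times n$ matrix of
independent $N(0,1/n)$ variables. The \emph{compressed lasso} minimizes
\begin{equation}
\label{eq:lasso}
F(\beta)=\frac1{2m}\norm{\Phi Y-\Phi X\beta}_2^2+\lambda_m\norm{\beta}_1 .
\end{equation}
The difficulty is that the design $\Phi X$ and the noise $\Phi\epsilon$ are
built from the same random matrix, so results that assume independent noise do
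not apply. The main theorem of \citet{ZLW07} overcomes this difficulty. We
prove it in a slightly stronger form, which informally reads as follows.

\medskip
{\bf Sparsistence (Theorem~\ref{thm:main}):}
{\sl If $X$ is incoherent, $Cs^2\log(np)\le m\le n$, the penalty dominates the
noise, and the nonzero coefficients dominate both, then with probability
tending to one $F$ has a unique minimizer, whose support and signs are those
of $\beta^*$.}
\medskip

The proof makes no attempt to separate the compressed noise from the
compressed design. It uses instead the fact that rotating $\epsilon$ and the
rows of $\Phi$ \emph{together} does not change their joint law. As a result,
the errors that could spoil variable selection point in random directions, and
it is enough to bound their Euclidean lengths. Markov's inequality does this.
Replacing two Frobenius norms by spectral norms gives a second result.

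\medskip
{\bf Fewer Projections (Theorem~\ref{thm:fewer}):}
{\sl The same conclusion holds when $s\log p=o(m)$ and $m\le n$.}
\medskip

Section~\ref{sec:background} describes the original proof and the earlier
ideas on which ours draws. Section~\ref{sec:main} states the theorem and
derives it from four elementary lemmas. Section~\ref{sec:proofs} proves the
lemmas and the extension, and Section~\ref{sec:discussion} discusses the scope
of the method. The persistence and privacy results of \citet{ZLW07} are
separate from their sparsistency theorem and are not treated here.

\section{Background and Related Work}
\label{sec:background}

We recall three lines of work and indicate what is taken from each.

\subsection{Sparse Regression}

The usual way to prove that the lasso \citep{Tib96} selects the right variables
is to solve the optimality equations on the true support, with the true signs,
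and then check that this candidate solves the whole problem. Versions of this
method appear in \citet{Fuchs04}, \citet{MB06}, \citet{ZY06} and
\citet{Wai09}. Lemma~\ref{lem:witness} below is this standard criterion in
different coordinates, and our vector $h$ is the certificate of
\citet{Fuchs04}.

For Gaussian designs with noise independent of the design, \citet{Wai09}
showed that order $s\log(p-s)$ observations suffice, and \citet{DCPF12}
obtained explicit constants when the entries are i.i.d. These proofs treat the
contributions of the noise and of the penalty separately, using facts about
inverse Wishart matrices and extreme singular values. \citet{NLC16} adapt
Wainwright's argument to single index models, where the error depends on the
design.

\subsection{Compressed Regression}

The only earlier proof of the theorem that we know is that of \citet{ZLW07};
see also the journal version \citep{ZLW09}. It begins with a tail bound for
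compressed inner products, adapted from \citet{RSV08} and derived from moment
bounds for Gaussian chaos and Bennett's inequality. A union bound over about
$ps$ inner products then shows that $\Phi X$ is incoherent, and a perturbation
argument controls its inverse Gram matrix on the support. A second large
deviation theorem shows that $\Phi\Phi^T$ is entrywise close to the identity.
Finally, Wainwright's fixed design analysis is repeated conditionally on
$\Phi$, with $\Phi\Phi^T-I$ carried through two variance computations. This
last step is the source of the upper bound on $m$. None of these steps is
needed below.

Later work on the sketched lasso includes \citet{PW15}, \citet{Mai23} and
\citet{SCK26}. Its focus is on approximating the optimal value or the solution,
which does not by itself identify the support.

\subsection{Rotational Invariance}

A vector with a uniformly random direction has small inner products with fixed
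unit vectors, and this has been exploited before. \citet{Wai09} uses rotational
invariance to bound the $\ell_\infty$ norm of an inverse Wishart matrix applied
to a sign vector. The closest precedent is \citet[Section~3.2]{DCPF12}, who
pass from an $\ell_2$ bound to an $\ell_\infty$ bound on the least squares
error by observing that its direction is uniform. \citet{PSW17} develop the
same principle for sketched least squares. What we add is the formulation
\eqref{eq:key} in the uncompressed space. There one symmetry covers the
relevant and the irrelevant variables, and the noise and the penalty, at the
same time, and the dependence between $\Phi X$ and $\Phi\epsilon$ plays no
role.

\section{Sparsistence Follows from Symmetry}
\label{sec:main}

We consider a sequence of problems with $m\to\infty$, along which $n$, $p$,
$X$ and $\beta^*$ may vary. Put $S=\supp(\beta^*)$, $s=|S|\ge1$ and
$\rho_m=\min_{j\in S}|\beta_j^*|$. We take $p-s\ge2$, so that the denominator
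$\log(p-s)$ below is positive. The columns of $X$ indexed by $S$ form the
matrix $X_S$. For matrices, $\norm\cdot_\infty$ is the largest absolute row
sum, $\norm\cdot_2$ the spectral norm and $\norm\cdot_F$ the Frobenius norm. We
write $U=O_P(a)$ if $U/a$ is bounded in probability.

\begin{definition}[\bf $S$-Incoherence; \citealp{ZLW07}]
The matrix $X$ is \emph{$S$-incoherent} with parameter $\eta\in(0,1]$ if
\begin{equation}
\label{eq:incoherence}
\norm{\tfrac1nX_\Sc^TX_S}_\infty+\norm{\tfrac1nX_S^TX_S-I}_\infty\le1-\eta .
\end{equation}
\end{definition}

\begin{theorem}
\label{thm:main}
Fix $\sigma\ge0$ and $\eta\in(0,1]$. Let $X$ be deterministic and
$S$-incoherent with parameter $\eta$, with $\norm{X_j}_2^2=n$ for every column.
Let $Y=X\beta^*+\epsilon$ with $\epsilon\sim N(0,\sigma^2I_n)$, and let $\Phi$
be independent of $\epsilon$ with i.i.d.\ $N(0,1/n)$ entries. Assume that
\begin{equation}
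\label{eq:window}
\frac{s^2}{\eta^2}\log(np)\le m\le n,
\end{equation}
and that $0<\lambda_m\to0$ with
\begin{equation}
\label{eq:lambda}
(a)\;\;\frac{m\eta^2\lambda_m^2}{\log(p-s)}\to\infty,\qquad
(b)\;\;\frac1{\rho_m}\left\{\sqrt{\frac{\log s}m}
+\lambda_m\norm{(\tfrac1nX_S^TX_S)^{-1}}_\infty\right\}\to0 .
\end{equation}
Then, with probability tending to one, \eqref{eq:lasso} has a unique minimizer
$\tilde\beta_m$ and $\sgn(\tilde\beta_m)=\sgn(\beta^*)$. In particular,
$\Prob\bigl(\supp(\tilde\beta_m)=\supp(\beta^*)\bigr)\to1$.
\end{theorem}

In place of \eqref{eq:window}, \citet{ZLW07} assume
\[
\left(\frac{16C_1s^2}{\eta^2}+\frac{4C_2s}{\eta}\right)
\bigl(\log p+2\log n+\log2(s+1)\bigr)\le m\le\sqrt{\frac n{16\log n}},
\]
with $C_1\approx2.5$ and $C_2\approx7.7$. This implies \eqref{eq:window}, and
the other hypotheses are the same, so Theorem~\ref{thm:main} contains their
theorem. (Their statement refers to columns of $\ell_2$-norm $n$. The
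normalization used in their proofs is $\norm{X_j}_2^2=n$, as here.)

\subsection{Outline of Proof for Theorem~\ref{thm:main}}
\label{sec:outline}

Write $\lambda=\lambda_m$ and $\rho=\rho_m$, and rescale by setting
\[
A=X/\sqrt n,\qquad w=\epsilon/\sqrt n,\qquad M=\tfrac nm\,\Phi^T\Phi .
\]
The columns of $A$ are unit vectors, $\E M=I$, and
\begin{equation}
\label{eq:F}
F(\beta)=\tfrac12\,r^TMr+\lambda\norm\beta_1,
\qquad\text{where } r=w-A(\beta-\beta^*).
\end{equation}
Let $V\subset\R^n$ be the column space of $A_S$, and let $P$ be the orthogonal
projection onto $V$. Define the deterministic quantities
\[
\Sigma=A_S^TA_S,\qquad K=\norm{\Sigma^{-1}}_\infty,\qquad
b=\sgn(\beta_S^*),\qquad h=A_S\Sigma^{-1}b .
\]
Here $\Sigma$ is invertible because $\norm{\Sigma-I}_\infty<1$. Note that
$h\in V$ and $A_S^Th=b$.

The proof is a study of the equation
\begin{equation}
\label{eq:key}
M(w+\lambda h-u)=\lambda h+v,\qquad u\in V,\quad v\in V^\perp .
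\end{equation}
Since $m\ge s$, the matrix $\Phi$ is almost surely injective on $V$, and we
work on this event. Then $PM$ is positive definite on $V$, so applying $P$ to
\eqref{eq:key} shows that there is exactly one solution $(u,v)$.

Equation \eqref{eq:key} is the optimality condition on $S$. The vector $u$ is
the random error in the fit, and $v$ is the random error in the dual
certificate. Without compression we would have $M=I$, and $u$ and $v$ would be
the components of the noise $w$ in $V$ and $V^\perp$. We show that after
compression they still behave like components of white noise, now at the level
\begin{equation}
\label{eq:tau}
\tau=\sqrt{\frac{\sigma^2+\lambda^2sK}{m}} .
\end{equation}

\subsection{Optimality, Lengths and Directions}

The first two lemmas are deterministic. Incoherence is used only in the first,
and only for the uncompressed design.

\begin{lemma}
\label{lem:design}
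We have $\frac12\le K\le\frac1\eta$, \ $\frac s2\le\norm h_2^2\le sK$, \ and \
$\norm{A_\Sc^Th}_\infty\le1-\eta K$.
\end{lemma}

\begin{lemma}[\bf Optimality]
\label{lem:witness}
If the solution of \eqref{eq:key} satisfies
\begin{equation}
\label{eq:success}
\norm{A_\Sc^Tv}_\infty<\eta K\lambda
\qquad\text{and}\qquad
K\bigl(\lambda+\norm{A_S^Tu}_\infty\bigr)<\rho,
\end{equation}
then $F$ has a unique minimizer, and its sign vector is $\sgn(\beta^*)$.
\end{lemma}

The third lemma comes from a variance calculation. The fourth is the classical
bound on the measure of a spherical cap, and is the only exponential inequality
we need.

\begin{lemma}[\bf Lengths]
\label{lem:length}
If $s^2=o(m)$ and $m\le n$, then $\norm u_2=O_P(\tau\sqrt s)$ and
$\norm v_2=O_P(\tau\sqrt n)$.
\end{lemma}

\begin{lemma}[\bf Directions]
\label{lem:sphere}
Let $\xi$ be a random vector in a subspace $L\subset\R^n$ of dimension
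$d\ge1$, with a law that is invariant under the orthogonal group of $L$. For
fixed unit vectors $a_1,\dots,a_k\in\R^n$ and $\delta\in(0,1)$, with
probability at least $1-\delta$,
\[
\max_{i\le k}|a_i^T\xi|\le\norm\xi_2\sqrt{\frac{2\log(2k/\delta)}d}.
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:mainproof}

By \eqref{eq:window} we have $s^2/(m\eta^2)\le1/\log n\to0$, so
Lemma~\ref{lem:length} applies. We also have
\begin{equation}
\label{eq:small}
\frac{s\log(2s)}{m\eta^2}\to0,\qquad\frac{s\log(p-s)}{m\eta^2}\to0 .
\end{equation}
The first limit holds because $\log(2s)\le s$. By \eqref{eq:window}, the square
of the second ratio is at most $\log(p-s)/(m\eta^2)$, which is
$o(\lambda^2)=o(1)$ by (\ref{eq:lambda}$a$).

\medskip\noindent
{\bf The symmetry.}
Let $Q$ be an orthogonal matrix with $QV=V$ and $Qh=h$. Multiplying
\eqref{eq:key} by $Q$ gives
\[
QMQ^T(Qw+\lambda h-Qu)=\lambda h+Qv .
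\]
Thus $(Qu,Qv)$ is the solution of \eqref{eq:key} for the data $(QMQ^T,Qw)$.
These data have the same law as $(M,w)$, so $(Qu,Qv)$ has the same law as
$(u,v)$.

Write $u=\kappa h+u_0$ with $u_0\in V\cap h^\perp$. The matrix $Q$ may act as
any orthogonal map on $V^\perp$ and as any orthogonal map on $V\cap h^\perp$.
Hence Lemma~\ref{lem:sphere} applies to $v$, in dimension $n-s$, which is
eventually at least $n/2$. It also applies to $u_0$, in dimension
$s-1\ge s/2$, unless $s=1$, in which case $u_0=0$. For the remaining component,
$A_S^Th=b$ and Lemma~\ref{lem:design} give
\[
\norm{A_S^T(\kappa h)}_\infty=|\kappa|\le\norm u_2/\norm h_2
\le\norm u_2\sqrt{2/s}.
\]
Inserting the lengths from Lemma~\ref{lem:length}, we obtain
\begin{equation}
\label{eq:sup}
\norm{A_\Sc^Tv}_\infty=O_P\bigl(\tau\sqrt{\log(p-s)}\bigr),\qquad
\norm{A_S^Tu}_\infty=O_P\bigl(\tau\sqrt{\log(2s)}\bigr).
\end{equation}
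It remains to compare these bounds with \eqref{eq:success}, using
$\tau\le(\sigma+\lambda\sqrt{sK})/\sqrt m$ and $\frac12\le K\le\frac1\eta$.

\medskip\noindent
{\bf Analysis of $v$.}
By (\ref{eq:lambda}$a$) and \eqref{eq:small},
\[
\frac{\tau\sqrt{\log(p-s)}}{\eta K\lambda}
\le2\sigma\sqrt{\frac{\log(p-s)}{m\eta^2\lambda^2}}
+\sqrt{\frac{2s\log(p-s)}{m\eta^2}}\to0 .
\]

\medskip\noindent
{\bf Analysis of $u$.}
Since $\sqrt{\log(2s)}\le\sqrt{\log s}+1$,
\begin{equation}
\label{eq:primal}
K\bigl(\lambda+\tau\sqrt{\log(2s)}\bigr)
\le\frac\sigma\eta\sqrt{\frac{\log s}m}
+\lambda K\left(1+\frac\sigma{\lambda\sqrt m}
+\sqrt{\frac{s\log(2s)}{m\eta}}\right).
\end{equation}
The last factor tends to one by (\ref{eq:lambda}$a$) and \eqref{eq:small}, so
the right side is $o(\rho)$ by (\ref{eq:lambda}$b$).

\medskip
Both inequalities in \eqref{eq:success} therefore hold with probability tending
to one, and Lemma~\ref{lem:witness} gives the theorem. \qed

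\begin{remark}
Like \citet{ZLW07}, we have treated $\eta$ as a constant. This was used only
for the first term on the right of \eqref{eq:primal}. If $s\le p/2$, that term
is $o(\lambda)=o(\rho)$ by \eqref{eq:lambda}, and the theorem holds even when
$\eta\to0$ along the sequence.
\end{remark}

\section{Proofs of Technical Results}
\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:design}}

Let $\alpha=\norm{\Sigma-I}_\infty\le1-\eta$. The Neumann series gives
$K\le1/(1-\alpha)\le1/\eta$. Since $\norm\Sigma_\infty\le2$, we have $K\ge1/2$,
and the eigenvalues of $\Sigma$ are at most $2$. Hence
$\norm h_2^2=b^T\Sigma^{-1}b$ is at least $s/2$, and it is at most
$\norm b_1\norm{\Sigma^{-1}b}_\infty\le sK$. Finally, by
\eqref{eq:incoherence},
\[
\norm{A_\Sc^Th}_\infty\le\norm{A_\Sc^TA_S}_\infty K\le(1-\alpha-\eta)K
\le1-\eta K. \tag*{\qedsymbol}
\]

\subsection{Proof of Lemma~\ref{lem:witness}}

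Define $\hat\beta$ by $\hat\beta_\Sc=0$ and
$\hat\beta_S=\beta_S^*+\Sigma^{-1}(A_S^Tu-\lambda b)$. The second inequality in
\eqref{eq:success} gives $\sgn(\hat\beta)=\sgn(\beta^*)$. Since
$A(\hat\beta-\beta^*)=u-\lambda h$, the negative gradient at $\hat\beta$ of the
quadratic term in \eqref{eq:F} is
\[
z=A^TM(w+\lambda h-u)=A^T(\lambda h+v).
\]
Thus $z_S=\lambda b$. Lemma~\ref{lem:design} and the first inequality in
\eqref{eq:success} give $|z_j|<\lambda$ for $j\notin S$. For $x\in\R^p$ we have
$\norm{\hat\beta+x}_1-\norm{\hat\beta}_1\ge b^Tx_S+\norm{x_\Sc}_1$, and so
\[
F(\hat\beta+x)-F(\hat\beta)\ge\tfrac12(Ax)^TM(Ax)
+\sum_{j\notin S}(\lambda-|z_j|)\,|x_j| .
\]
Both terms are nonnegative. The second is positive if $x_\Sc\ne0$. If $x_\Sc=0$
and $x\neq0$, the first is positive, because $\Phi$ is injective on $V$. \qed

\subsection{Proof of Lemma~\ref{lem:length}}

Put $\Delta=M-I$ and $g=w+\Delta(w+\lambda h)$. Then \eqref{eq:key} reads
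$u+v=g-\Delta u$. Projecting onto $V$ and $V^\perp$ gives
\begin{equation}
\label{eq:lengths}
\norm u_2\le\norm{Pg}_2+\norm{P\Delta P}_2\norm u_2,\qquad
\norm v_2\le\norm g_2+\norm{\Delta P}_2\norm u_2 .
\end{equation}
For fixed unit vectors $x$ and $y$, the variable $x^TMy$ is the average of $m$
independent copies of $(\gamma^Tx)(\gamma^Ty)$, where $\gamma\sim N(0,I_n)$.
This product has mean $x^Ty$ and variance $1+(x^Ty)^2$. Hence
\[
\E(x^T\Delta y)^2\le\frac2m,\qquad
\E(x^Tg)^2\le\frac{\sigma^2}n+\frac2m\bigl(\sigma^2+\lambda^2\norm h_2^2\bigr)
\le3\tau^2 .
\]
The second bound follows from the first by conditioning on $w$, using
$\E\Delta=0$, $m\le n$ and $\norm h_2^2\le sK$. Now sum over an orthonormal
basis of $\R^n$ whose first $s$ vectors span $V$:
\begin{equation}
\label{eq:moments}
\E\norm{Pg}_2^2\le3s\tau^2,\quad
\E\norm g_2^2\le3n\tau^2,\quad
\E\norm{P\Delta P}_F^2\le\frac{2s^2}m,\quad
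\E\norm{\Delta P}_F^2\le\frac{2ns}m .
\end{equation}
Apply Markov's inequality to each of these. With probability tending to one
$\norm{P\Delta P}_2\le\frac12$, and then $\norm u_2\le2\norm{Pg}_2$ by
\eqref{eq:lengths}. Therefore $\norm u_2=O_P(\tau\sqrt s)$, and
\[
\norm v_2=O_P\bigl(\tau\sqrt n\,(1+s/\sqrt m)\bigr)=O_P(\tau\sqrt n).
\tag*{\qedsymbol}
\]

\subsection{Proof of Lemma~\ref{lem:sphere}}

Given $\xi\ne0$, the direction $\theta=\xi/\norm\xi_2$ is uniform on the unit
sphere of $L$. A standard Gaussian vector in $L$ has the law of $R\theta$, where
$R$ is independent of $\theta$ and $\E R^{2q}\ge(\E R^2)^q=d^q$ for every
integer $q\ge1$. So the even moments of $\sqrt d\,a_i^T\theta$ are at most
those of $N(0,1)$, and its odd moments vanish. It follows that
$\E\exp(t\sqrt d\,a_i^T\theta)\le e^{t^2/2}$ for all $t$, and therefore
$\Prob(\sqrt d\,|a_i^T\theta|>t)\le2e^{-t^2/2}$ for $t>0$. Take
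$t^2=2\log(2k/\delta)$ and sum over $i$. \qed

\subsection{Extension to Fewer Projections}

The proof of Theorem~\ref{thm:main} is now complete. It needed $s^2=o(m)$ only
because we bounded the spectral norms in \eqref{eq:lengths} by Frobenius norms.
A standard estimate avoids this loss.

\begin{theorem}
\label{thm:fewer}
Theorem~\ref{thm:main} remains true when \eqref{eq:window} is replaced by the
conditions $s\log p=o(m)$ and $m\le n$.
\end{theorem}

\begin{proof}
If $k\ge d$ and $t\ge0$, then with probability at least $1-2e^{-t^2/2}$ all
singular values of a $k\times d$ matrix of independent $N(0,1)$ variables lie
within $\sqrt d+t$ of $\sqrt k$ \citep[Corollary~5.35]{Ver12}. Let
$\Gamma=\sqrt n\,\Phi$, and let the columns of $U$ be an orthonormal basis of
$V$. Applying the estimate to $\Gamma U$ and to $\Gamma^T$ gives
\begin{align*}
\norm{P\Delta P}_2&=\norm{\tfrac1m(\Gamma U)^T\Gamma U-I}_2=O_P(\sqrt{s/m}),\\
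\norm{\Delta P}_2&\le1+\tfrac1m\norm\Gamma_2\norm{\Gamma U}_2=O_P(\sqrt{n/m}).
\end{align*}
Together with \eqref{eq:lengths} and the first two bounds in
\eqref{eq:moments}, these give the conclusion of Lemma~\ref{lem:length}
whenever $s=o(m)$ and $m\le n$. The limits \eqref{eq:small} follow directly
from $s\log p=o(m)$, and the rest of Section~\ref{sec:mainproof} is unchanged.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The proof describes the cost of compression by a single number. In the bounds
that govern variable selection, the noise level $\sigma/\sqrt n$ is replaced by
the quantity $\tau$ of \eqref{eq:tau}. Its first term reflects the smaller
sample size. Its second term arises because the shrinkage residual $\lambda h$
is compressed along with the noise. Requiring $\tau\sqrt{\log p}\ll\lambda$
then accounts both for the lower bound on the penalty and for the condition
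$m\gg s\log p$. The latter is the scale that \citet{Wai09} found for Gaussian
designs and that \citet{ZLW07} observed in simulations of the compressed lasso.

Normality of the noise was not essential. The proof applies without change to
any rotationally invariant $\epsilon$ that is independent of $\Phi$ and has
covariance $\sigma^2I_n$. Invariance of the projection, on the other hand, is
used in an essential way. For a matrix of random signs, the moment bounds
\eqref{eq:moments} still hold but the symmetry does not, and \eqref{eq:sup}
would need a different argument. The coordinatewise bounds of \citet{PSW17} may
be a useful starting point for projections without this invariance.

\end{document}
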